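\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{\LARGE\bf Complex Perturbations That Make a Matrix on a Connected Graph Cyclic without Changing Its Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a matrix associated with a graph can be made cyclic, as the spectrum estimation algorithm of Yang and Tang requires, without adding an edge or moving an eigenvalue. We show that if the graph is connected and complex diagonal entries are allowed, an arbitrarily small perturbation always achieves this. Specifically, on $N$ nodes, almost every real perturbation of the edge weights can be compensated by exactly $N!$ complex diagonal corrections. Each of them makes the matrix controllable and observable from every single node, and the smallest tends to zero with the perturbation. We also show that the complex matrices on a connected graph with a given characteristic polynomial form an irreducible variety, which extends part of a theorem of Kostant to sparse matrices, and we characterize the directed graphs on which the question has a positive answer. Finally, we prove that in general neither small real perturbations nor local rules suffice.
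\end{abstract}

\section{Introduction}\label{sec:intr}

A square matrix is cyclic if each of its eigenvalues has a single Jordan block. This is the condition under which one input can control a linear system, and under which one trajectory can reveal the whole characteristic polynomial. The second fact underlies the algorithm of Yang and Tang \cite{YT15}, with which the $N$ nodes of a graph compute the spectrum of a matrix distributed among them. Since adjacency and Laplacian matrices often fail to be cyclic, the nodes in \cite{YT15} randomly perturb their weights and settle for an approximate spectrum. The loss of exactness is treated there as a matter of course. Yet a matrix can become cyclic in two ways: its repeated eigenvalues can split, or its Jordan blocks can merge. It is therefore natural to ask whether a perturbation confined to the graph can always do the latter.

Several lines of work bear on this question. Structural controllability \cite{Lin74, Menara17} shows that controllability is generic among matrices with a suitable pattern, but says nothing about the measure-zero set of those with a given spectrum. For the complete graph, the answer is contained in a theorem of Kostant \cite{Kostant63}: the complex matrices with a given characteristic polynomial are cut out by a prime ideal, and the cyclic ones are dense among them. That theorem relies on invariance under similarity, which sparsity destroys. For other graphs, the bifurcation lemma of \cite{Fallat22} realizes nearby Jordan structures when the matrix has the non-symmetric strong spectral property (see also \cite{KO26}), a transversality condition that already fails for the adjacency matrix of a star with three leaves. Closest to our approach, Friedland \cite{Friedland72, Friedland77} proved that any spectrum can be assigned by a complex change of the diagonal in at least one and at most $N!$ ways, and in exactly $N!$ ways for almost every spectrum. His results leave open both the count and the Jordan structure at a spectrum with repeated eigenvalues, which is the only case at issue here.

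In this paper, we answer the question for every connected graph and every matrix on it, when complex weights are allowed. After stating the problem (Section~\ref{sec:prob}), we reduce it to finding one choice of edge weights, called a seed, all of whose nilpotent completions are nondegenerate (Section~\ref{sec:form}). We construct seeds by joining smaller ones along directed cycles (Section~\ref{sec:seed}). We then deduce that an arbitrarily small complex perturbation always suffices, extend Kostant's primeness statement to connected graphs, and settle the directed case (Section~\ref{sec:comp}). With real weights, we show that a cyclic matrix with the right spectrum still exists on every connected graph, but that it may not exist nearby (Section~\ref{sec:real}). These are existence results, and we prove that on some trees no algorithm can always find the perturbation in fewer than $(N-1)/3$ rounds of communication (Section~\ref{sec:loca}). We close with two examples (Section~\ref{sec:exam}) and some open questions (Section~\ref{sec:conc}).

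\section{Problem Formulation}\label{sec:prob}

Let $\G$ be a directed graph on the nodes $1,2,\ldots,N$. Let $\Sp(\G)$ be the space of matrices $W=[w_{ij}]\in\C^{N\times N}$ such that $w_{ij}=0$ whenever $i\ne j$ and $(i,j)$ is not an arc, and let $\Sp_0(\G)$ be its subspace with zero diagonal. An undirected graph is regarded as having both arcs of each edge, and the words {\em connected graph} and {\em tree} always refer to undirected graphs. As in \cite{YT15}, the diagonal of $W\in\Sp(\G)$ is free, the weights $w_{ij}$ and $w_{ji}$ may differ, and a weight may vanish.

We write $\chi_W(z)=\det(zI-W)$, denote by $e_i$ the $i$th coordinate vector, and denote by $\|\cdot\|$ the Euclidean or spectral norm. Two matrices are {\em isospectral} if they have the same characteristic polynomial. A vector or matrix is {\em full} if it has no zero entry. The adjugate of a $1\times1$ matrix is $1$.

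\begin{definition}\label{def:cyc}
A complex square matrix $W$ is {\em cyclic} if $\adj(\lambda I-W)\ne0$ for every eigenvalue $\lambda$, and {\em strongly cyclic} if $\adj(\lambda I-W)$ is full for every eigenvalue $\lambda$.
\end{definition}

Recall that, for an eigenvalue $\lambda$, the matrix $\adj(\lambda I-W)$ is nonzero exactly when $\lambda$ has geometric multiplicity one, in which case it is the outer product of a right and a left eigenvector. By the Popov--Belevitch--Hautus test, $W$ is thus strongly cyclic if and only if $(W,e_i)$ is controllable and $(e_i^T,W)$ is observable for every node $i$.

To see the role of these properties, let $\G$ be connected and consider the algorithm of \cite{YT15}, written so as to allow complex weights. The nodes run $y(t+1)=Wy(t)$ for $N$ steps, after which node $i$ knows row $A_i$ of $A=[y(0)\;\cdots\;y(N-1)]$ and entry $b_i$ of $b=-y(N)$. By the Cayley--Hamilton theorem, the vector $x^*$ of non-leading coefficients of $\chi_W$ satisfies $Ax^*=b$. The nodes then run
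\begin{align}
\dot x_i=-\alpha_iA_i^H(A_ix_i-b_i)-\sum_{j\text{ adjacent to }i}\beta_{\{i,j\}}(x_i-x_j),\label{eq:flow}
\end{align}
where $\alpha_i,\beta_{\{i,j\}}>0$. The stacked errors $\xi_i=x_i-x^*$ obey $\dot\xi=-P\xi$, where $P$ is the Hermitian matrix given by
\begin{align}
\xi^HP\xi=\sum_i\alpha_i|A_i\xi_i|^2+\sum_{\text{edges }\{i,j\}}\beta_{\{i,j\}}\|\xi_i-\xi_j\|^2.\label{eq:P}
\end{align}
The convergence rate $\lambda_{\min}(P)$ is positive if and only if $A$ is nonsingular. This holds for no $y(0)$ if $W$ is not cyclic, for almost every $y(0)$ if $W$ is cyclic, and also for each $y(0)=e_i$ if $W$ is strongly cyclic.

Our problem is the following: given $\overline W\in\Sp(\G)$ and $\epsilon>0$, is there a cyclic $W\in\Sp(\G)$ with $\chi_W=\chi_{\overline W}$ and $\|W-\overline W\|<\epsilon$? If so, the algorithm applied to $W$ converges to the exact spectrum of $\overline W$, multiplicities included. The answer depends on the field, so we distinguish two scenarios:

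\begin{scenario}\label{sce:comp}
The entries of $W$ may be complex.
\end{scenario}

\begin{scenario}\label{sce:real}
The entries of $\overline W$ are real, and those of $W$ must be real.
\end{scenario}

\section{Forming a Set of Polynomial Equations}\label{sec:form}

In this section, we reduce the problem in Scenario~\ref{sce:comp} to one that involves only the graph. The plan is to perturb the edge weights first, and then to restore the spectrum by correcting the diagonal.

For $M\in\C^{n\times n}$ and a monic polynomial $p$ of degree $n$, we call $d\in\C^n$ a {\em solution of $(M,p)$} if
\begin{align}
\chi_{M+\diag(d)}=p.\label{eq:sys}
\end{align}
Comparing coefficients makes \eqref{eq:sys} a set of $n$ polynomial equations in $d$. Let $J(M,d)$ be their Jacobian determinant with respect to $d$. The next lemma collects standard facts, the first of which goes back to Friedland \cite{Friedland72, Friedland77}.

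\begin{lemma}\label{lem:fin}
Let $h$ be a polynomial in $(M,p,d)$ and possibly further parameters.
\begin{enumerate}
\item[(a)] Every pair $(M,p)$ has $n!$ solutions, counted with multiplicity. They are distinct if and only if $J(M,d)\ne0$ at each of them.
\item[(b)] The multiset of solutions depends continuously on $(M,p)$.
\item[(c)] The product of $h$ over this multiset is a polynomial in $(M,p)$ and the parameters.
\item[(d)] Modulo the equations \eqref{eq:sys}, $h$ equals $\sum_\nu h_\nu d^\nu$, where $\nu$ ranges over the multi-indices with $0\le\nu_i<i$ and the $h_\nu$ are polynomials not involving $d$. If $(M,p)$ has $n!$ distinct solutions and $h$ vanishes at all of them, then every $h_\nu$ vanishes at $(M,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $z^{n-k}$ in $\chi_{M+\diag(d)}-p$ is $(-1)^k\sigma_k(d)$ plus terms of degree less than $k$ in $d$, where $\sigma_k$ is the $k$th elementary symmetric polynomial. The only common zero of $\sigma_1,\ldots,\sigma_n$ is the origin, so there is no solution at infinity. By B\'ezout's theorem, for each fixed $(M,p)$ the quotient $Q$ of $\C[d]$ by the equations has dimension $n!$. A solution has multiplicity one exactly when the Jacobian is nonsingular there, which gives (a).

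The $n!$ monomials $d^\nu$ form a basis of $\C[d]/(\sigma_1,\ldots,\sigma_n)$ \cite[Ch.~1]{Sturmfels08}. Hence, a homogeneous polynomial of degree $m$ in $d$ is a linear combination of them plus $\sum_kg_k\sigma_k$ with $\deg g_k\le m-k$. Using the equations to replace each $\sigma_k$ by terms of lower degree, and inducting on $m$, we obtain the representation in (d). In particular, the $d^\nu$ span every $Q$, and so are a basis of it. When the solutions are distinct, $Q$ is the algebra of functions on them, which completes (d).

By (d), multiplication by $h$ on $Q$ has, in this basis, a matrix with polynomial entries. By Stickelberger's theorem \cite[Ch.~4]{CLO05}, its eigenvalues are the values of $h$ at the solutions, with their multiplicities. Taking the determinant gives (c). Finally, by (c), $\prod_d(s-u^Td)$ is a polynomial in $(M,p,s,u)$. Taking $u=e_i$ shows that the solutions are locally bounded, and unique factorization in $\C[s,u]$ identifies any limit of solution multisets with the solution multiset of the limit. This gives (b).
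\end{proof}

\begin{definition}\label{def:seed}
Let $\Lambda$ be a finite list of complex numbers. The triple $(M,p,\Lambda)$ is {\em regular} if $(M,p)$ has $n!$ distinct solutions and $\adj(\lambda I-M-\diag(d))$ is full for every solution $d$ and every $\lambda\in\Lambda$. A matrix $B$ with zero diagonal is a {\em seed} if $(B,z^n,(0))$ is regular.
\end{definition}

By Lemma~\ref{lem:fin}, a triple is regular if and only if the polynomial
\begin{align}
\Psi(M,p,\Lambda)=\prod_{d}\Bigl[J(M,d)\prod_{\lambda\in\Lambda}\prod_{i,j}\adj(\lambda I-M-\diag(d))_{ij}\Bigr]\label{eq:Psi}
\end{align}
is nonzero at it, where $d$ runs over the solutions. The following proposition shows that one seed serves all matrices and all spectra. Its scaling step is borrowed from the nilpotent-Jacobian method of \cite{Drew00}.

\begin{proposition}\label{pro:scal}
If $B$ is a seed, then for every $M$, $p$, and $\Lambda$, the triple $(M+aB,p,\Lambda)$ is regular for all but finitely many $a\in\C$.
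\end{proposition}

\begin{proof}
For $a\ne0$, let $p_a(z)=a^{-n}p(az)$. Then $d$ is a solution of $(M+aB,p)$ if and only if $d/a$ is a solution of $(B+M/a,p_a)$. Thus, $(M+aB,p,\Lambda)$ is regular if and only if $(B+M/a,p_a,\Lambda/a)$ is. As $|a|\to\infty$, the latter triple tends to $(B,z^n,(0,\ldots,0))$, at which $\Psi\ne0$. Therefore, $\Psi(M+aB,p,\Lambda)$ is a nonzero polynomial in $a$.
\end{proof}

Note that a seed is a condition on all $n!$ nilpotent completions, and not on just one as in \cite{Drew00}. We need this because the solution that is small for small $a$ may continue to any of them as $a\to\infty$.

\section{Constructing a Seed}\label{sec:seed}

In this section, we show that every strongly connected graph carries a seed. The main step is to join several seeds in a ring.

Partition $n$ nodes into $k\ge2$ blocks of sizes $n_1,\ldots,n_k$. In block $j$, choose a matrix $B_j$ and two nodes $u_j$ and $v_j$, possibly equal. For $c\in\C$, let
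\begin{align}
B(c)=\bigoplus_{j=1}^kB_j+\sum_{j=1}^kc_je_{v_j}e_{u_{j+1}}^T,\qquad c_1=\cdots=c_{k-1}=1,\quad c_k=c,\label{eq:ring}
\end{align}
where block indices are taken modulo $k$.

\begin{lemma}\label{lem:ring}
If $B_1,\ldots,B_k$ are seeds, then $B(c)$ is a seed for all sufficiently small $c\ne0$.
\end{lemma}

\begin{proof}
Let $W=B(c)+\diag(d)$, let $W_j$ be its diagonal blocks, and put $p_j=\chi_{W_j}$ and $q_j(z)=\adj(zI-W_j)_{u_jv_j}$. By the matrix determinant lemma, $\chi_W=\det(I_k-K)\prod_jp_j$, where the only nonzero entries of $K$ are $K_{j-1,j}=c_jq_j/p_j$. Hence,
\begin{align}
\chi_W=\prod_jp_j-c\,q,\qquad q=\prod_jq_j,\qquad\deg q<n.\label{eq:char}
\end{align}

We first find all the solutions of $(B(c),z^n)$. Choose a solution of each $(B_j,z^{n_j})$, and stack these into $d^0\in\C^n$. By Lemma~\ref{lem:fin}(a) and the inverse function theorem, the non-leading coefficients of $p_1,\ldots,p_k$ are holomorphic coordinates for $d$ near $d^0$. We may thus regard the coefficients of $q$ as holomorphic functions of $(p_1,\ldots,p_k)$. Let $\gamma$ be the value of $q(0)$ at $d^0$. Because the $B_j$ are seeds, $\gamma\ne0$.

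For small $c\ne0$, choose $t$ with $t^n=-c\gamma$, and write $p_j(z)=t^{n_j}r_j(z/t)$ with $r_j$ monic of degree $n_j$. By \eqref{eq:char}, the equation $\chi_W=z^n$ becomes
\begin{align}
\prod_jr_j(\zeta)=\zeta^n-q(t\zeta)/\gamma.\label{eq:blow}
\end{align}
This is a set of $n$ equations in the $n$ non-leading coefficients of the $r_j$. It extends holomorphically to $t=0$, where $p_j=z^{n_j}$, and where it reads
\begin{align}
\prod_jr_j(\zeta)=\zeta^n-1.\label{eq:unit}
\end{align}
Equation \eqref{eq:unit} has $n!/\prod_jn_j!$ solutions, one for each way of distributing the $n$th roots of unity among the blocks. At each of them the Jacobian is nonsingular. Indeed, if $\sum_j\dot r_j\prod_{l\ne j}r_l=0$ with $\deg\dot r_j<n_j$, then $r_j$ divides $\dot r_j$ because the $r_l$ are pairwise coprime, so that $\dot r_j=0$. By the implicit function theorem, all these solutions continue holomorphically to small $t$.

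For small $c\ne0$, we therefore obtain $n!/\prod_jn_j!$ distinct solutions of $(B(c),z^n)$, which tend to $d^0$ as $c\to0$. There are $\prod_jn_j!$ distinct choices of $d^0$, so we obtain $n!$ distinct solutions in total. By Lemma~\ref{lem:fin}(a), there are no others.

It remains to show that $\adj W$ is full at each solution. Since $0$ is not a root of \eqref{eq:unit}, we have $p_j(0)=t^{n_j}r_j(0)\ne0$ for small $c\ne0$, so each $W_j$ is invertible. Moreover, $\adj W_j$ is full, because it is full at $d^0$. Thus, $W_j^{-1}$ is full. Suppose $Wx=0$, and let $x^{(j)}$ be the part of $x$ in block $j$. Then
\begin{align*}
x^{(j)}=-c_jx_{u_{j+1}}W_j^{-1}e_{v_j},\qquad j=1,\ldots,k.
\end{align*}
Consequently, each $x^{(j)}$ is either zero or full, and $x^{(j+1)}=0$ implies $x^{(j)}=0$. Going around the ring, we see that every nonzero null vector of $W$ is full. The null space of the nilpotent matrix $W$ is then one-dimensional, since a larger one would contain a nonzero vector with a zero entry. The same argument, with the ring reversed, applies to $W^T$. Hence, $\adj W$ is the outer product of two full vectors.
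\end{proof}

\begin{proposition}\label{pro:seed}
If $\G$ is strongly connected, then almost every real $B\in\Sp_0(\G)$ is a seed. If $\T$ is a tree, then almost every real symmetric $B\in\Sp_0(\T)$ is a seed.
\end{proposition}

\begin{proof}
We maintain a partition of the nodes into blocks, each carrying a seed supported on arcs of $\G$. Initially the blocks are single nodes, with the seed $[0]$. If there are at least two blocks, contracting them leaves a strongly connected graph, which has a directed cycle through $k\ge2$ distinct blocks. Lemma~\ref{lem:ring} merges these into one block. Eventually a single block remains, and we have a seed in $\Sp_0(\G)$. Thus, $\Psi(B,z^N,(0))$ is a nonzero polynomial on $\Sp_0(\G)$, and its real zeros have measure zero.

On a tree, we may therefore choose a seed whose edge weights are all nonzero. A complex diagonal similarity, constructed outward from any node, makes it symmetric. Diagonal similarities preserve solutions and fullness, so the result is a seed. The polynomial is thus also nonzero on the symmetric matrices in $\Sp_0(\T)$.
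\end{proof}

\begin{remark}\label{rem:leaf}
We will twice use the following case of the construction. Let a tree $\T$ be obtained from $\T'$ by attaching the leaf $N$ to a node $v$. In \eqref{eq:ring}, take $k=2$, a seed $B_1=B'\in\Sp_0(\T')$, $B_2=[0]$, $u_1=v_1=v$, and $u_2=v_2=N$. For small $c\ne0$, the solutions of $(B(c),z^N)$ fall into {\em groups} of $N$, one group near $(d',0)$ for each solution $d'$ of $(B',z^{N-1})$. The solution of \eqref{eq:unit} with $r_2=\zeta-1$ yields a holomorphic curve $d(t)$ with $d(0)=(d',0)$ and $d_N(t)=t+O(t^2)$. Its values at the $N$ roots of $t^N=-c\gamma$ are distinct, and so make up the whole group. If $B'$, $d'$, and $t$ are real, then so are $\gamma$, $c$, and $d(t)$, by the uniqueness in the implicit function theorem.\qed
\end{remark}

\section{Preserving the Spectrum in Scenario~\ref{sce:comp}}\label{sec:comp}

In this section, we solve the problem with complex weights. The following theorem is our main result, and it applies in particular to every connected graph:

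\begin{theorem}\label{thm:main}
Let $\G$ be strongly connected and let $\overline W\in\Sp(\G)$.
\begin{enumerate}
\item[(a)] For almost every real $\Delta\in\Sp_0(\G)$, there are exactly $N!$ complex diagonal matrices $D$ such that $W=\overline W+\Delta+D$ is isospectral to $\overline W$, and all these $W$ are strongly cyclic.
\item[(b)] The smallest $\|D\|$ tends to zero as $\Delta\to0$. Consequently, $\overline W$ is a limit of strongly cyclic matrices in $\Sp(\G)$ that are isospectral to it.
\item[(c)] There is a real $B\in\Sp_0(\G)$, not depending on $\overline W$, such that the conclusion of (a) holds with $\Delta=aB$ for all but finitely many $a$. If $\G$ is undirected, $B$ can be taken symmetric and supported on any given spanning tree.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=\chi_{\overline W}$ and let $\Lambda$ list its roots. The conclusion of (a) says precisely that $(\overline W+\Delta,p,\Lambda)$ is regular. Hence, (c) follows from Propositions~\ref{pro:scal} and~\ref{pro:seed}. By (c), $\Psi(\overline W+\Delta,p,\Lambda)$ is a nonzero polynomial in $\Delta\in\Sp_0(\G)$, which gives (a). Since $d=0$ is a solution of $(\overline W,p)$, Lemma~\ref{lem:fin}(b) gives (b).
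\end{proof}

Thus, the random edge perturbation of \cite{YT15} may be kept as it is. If its random diagonal perturbation is replaced by any complex one that restores the spectrum, the resulting matrix is almost surely cyclic, and \eqref{eq:flow} converges to the exact coefficients of $\chi_{\overline W}$.

We next describe the set in which these perturbations take place. For a monic $p$ of degree $N$, let $X_p=\{W\in\Sp(\G):\chi_W=p\}$. For the complete graph, the following theorem is due to Kostant \cite{Kostant63}.

\begin{theorem}\label{thm:irre}
If $\G$ is a connected graph, then for every monic $p$ of degree $N$, the coefficients of $\chi_W-p$ generate a prime ideal in the ring of polynomials on $\Sp(\G)$. In particular, $X_p$ is irreducible.
\end{theorem}

\begin{proof}
Let $U_p$ be the set of $B\in\Sp_0(\G)$ for which $(B,p)$ has $N!$ distinct solutions. By Lemma~\ref{lem:fin} and Propositions~\ref{pro:scal} and~\ref{pro:seed}, $U_p$ is the complement of the zero set of a nonzero polynomial, so it is dense and connected. Let $Y_p$ be the set of $W\in X_p$ whose off-diagonal part lies in $U_p$. By the implicit function theorem, $Y_p$ is a complex manifold and an $N!$-sheeted covering of $U_p$. By Lemma~\ref{lem:fin}(b), it is dense in $X_p$. We claim that $Y_p$ is connected. For this, it suffices to join all the points of one fiber by paths.

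Suppose first that $p=z^N$ and that $\G$ is a tree. We induct on $N$, the case $N=1$ being trivial, and use the notation of Remark~\ref{rem:leaf}. Fix a seed $B'$ and consider the fiber over $B(c)$ for small $c\ne0$. The members of one group are joined by the curve $d(t)$ as $t$ runs around the circle $|t|^N=|c\gamma|$. This curve lies over seeds, by Lemma~\ref{lem:ring}.

To join the groups of two solutions $d'$ and $d''$ of $(B',z^{N-1})$, note that the covering for $\T'$ is connected by induction. It stays connected after we remove the proper analytic subset lying over matrices that are not seeds. Hence, there is a loop of seeds $B'(s)$, $0\le s\le1$, based at $B'$, along which $d'$ continues to $d''$. Along this loop, the equations \eqref{eq:blow} and the nonzero constants $\gamma(s)$ depend continuously on $s$. By compactness, the proof of Lemma~\ref{lem:ring} applies for all $s$ once $c$ is small enough. Choosing $t(s)$ continuously with $t(s)^N=-c\gamma(s)$, we obtain a path in $Y_{z^N}$ from the group of $d'$ to the group of $d''$. As there are finitely many pairs $(d',d'')$, one value of $c$ serves them all, which completes the induction.

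For general $\G$ and $p$, apply the above to a spanning tree. This gives finitely many paths in $Y_{z^N}$ that join all the points of one fiber. For large $a$, the polynomial $p_a(z)=a^{-N}p(az)$ is close to $z^N$. By compactness and the implicit function theorem, these paths deform to paths in $Y_{p_a}$ that lie over the same loops and join all the points of the corresponding fiber. Since $Y_p=aY_{p_a}$, the claim follows.

If a product of two polynomials vanishes on the connected complex manifold $Y_p$, then one factor vanishes on $Y_p$, and hence on $X_p$. The ideal of all polynomials vanishing on $X_p$ is therefore prime. Finally, let $h$ belong to this ideal. By Lemma~\ref{lem:fin}(d), its coefficients $h_\nu$ vanish on $U_p$, and hence on $\Sp_0(\G)$. Thus, $h$ lies in the ideal generated by the coefficients of $\chi_W-p$.
\end{proof}

If the spectrum is allowed to move, a small diagonal perturbation makes a matrix cyclic on any graph whatsoever. The next theorem identifies what is required of the graph when the spectrum is held fixed:

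\begin{theorem}\label{thm:dire}
For a directed graph $\G$, the following are equivalent:
\begin{enumerate}
\item[(i)] Every $\overline W\in\Sp(\G)$ is a limit of cyclic matrices in $\Sp(\G)$ that are isospectral to it.
\item[(ii)] Of any two nodes, at least one can be reached from the other by a directed path.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (ii) holds. Order the strong components $\mathcal C_1,\ldots,\mathcal C_k$ so that the matrices in $\Sp(\G)$ are block upper triangular. By (ii), for each $j<k$ there is an arc $(v_j,u_{j+1})$ from $\mathcal C_j$ to $\mathcal C_{j+1}$. Choose $u_1\in\mathcal C_1$ and $v_k\in\mathcal C_k$ arbitrarily, and let $\Lambda$ list the eigenvalues of $\overline W$. By Propositions~\ref{pro:scal} and~\ref{pro:seed} and Lemma~\ref{lem:fin}(b), each diagonal block of $\overline W$ can be replaced by an arbitrarily close isospectral block $W_j$, supported on the graph, such that $\adj(\lambda I-W_j)$ is full for all $\lambda\in\Lambda$.

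Fix these blocks. The weights between components do not affect $\chi_W$, and for each $\lambda\in\Lambda$ the entry $\adj(\lambda I-W)_{u_1v_k}$ is a polynomial in them. If the arcs $(v_j,u_{j+1})$ are given weight $1$ and all other arcs between components weight $0$, block back substitution gives
\begin{align*}
\adj(zI-W)_{u_1v_k}=\prod_{j=1}^k\adj(zI-W_j)_{u_jv_j},
\end{align*}
which is nonzero at every $\lambda\in\Lambda$. So none of these polynomials is zero, and an arbitrarily small change of the original weights between components makes them all nonzero. The resulting $W$ is cyclic, which proves (i).

Conversely, suppose neither of the nodes $i$ and $j$ can be reached from the other. Let $\overline W$ be diagonal, with entries $0$ at $i$ and $j$ and $1$ elsewhere. Let $R_i$ be the set of nodes from which $i$ can be reached, including $i$, and define $R_j$ likewise. The coordinate subspaces on $R_i$, $R_j$, and $R_i\cap R_j$ are invariant under every $W\in\Sp(\G)$. If $W$ is isospectral to $\overline W$, its restrictions to these subspaces have eigenvalues in $\{0,1\}$. If $W$ is also close to $\overline W$, they therefore have the same eigenvalues as the restrictions of $\overline W$. Since $j\notin R_i$ and $i\notin R_j$, the matrix $W$ has a nonzero null vector supported in $R_i$ and one supported in $R_j$, but none supported in $R_i\cap R_j$. These two vectors are linearly independent, so (i) fails.
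\end{proof}

\section{Preserving the Spectrum in Scenario~\ref{sce:real}}\label{sec:real}

In this section, we show that real weights suffice if $W$ need not be close to $\overline W$, but may not suffice otherwise. The first statement belongs to the theory of spectrally arbitrary patterns \cite{Drew00}, where particular trees such as stars have been treated \cite{MacG05}. For general graphs, real matrices with a prescribed spectrum were constructed in \cite{Monfared16} when the eigenvalues are distinct and the graph has a matching with one edge for each conjugate pair. On a connected graph, neither assumption is needed:

\begin{proposition}\label{pro:real}
If $\G$ is a connected graph and $p$ is a real monic polynomial of degree $N$, then there is a real strongly cyclic $W\in\Sp(\G)$ with $\chi_W=p$ and with all edge weights nonzero.
\end{proposition}

\begin{proof}
Build a spanning tree one leaf at a time, using Remark~\ref{rem:leaf} with a small real $t\ne0$ at each step. This yields a real seed $B$ for which $(B,z^N)$ has a real solution. Let $\Lambda$ list the roots of $p$. Take a real $\tilde B\in\Sp_0(\G)$ close to $B$ with all edge weights nonzero, and a large $a>0$. Then $(\tilde B,p_a,\Lambda/a)$ is regular, by the continuity of $\Psi$, and $(\tilde B,p_a)$ has a real solution $d$, by the real implicit function theorem. The matrix $W=a(\tilde B+\diag(d))$ has the required properties.
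\end{proof}

The second statement covers the adjacency and Laplacian matrices of trees, whenever they have a repeated eigenvalue. It shows that small real perturbations then trade accuracy against the convergence rate of \eqref{eq:flow}:

\begin{proposition}\label{pro:tree}
Let $\G$ be a tree. Let $\overline W\in\Sp(\G)$ be real and symmetric, with nonzero edge weights and an eigenvalue of multiplicity $m\ge2$. Then there are $\delta,C>0$, depending only on $\overline W$, such that every real $W\in\Sp(\G)$ with $\|W-\overline W\|<\delta$ has real eigenvalues and satisfies
\begin{align*}
\lambda_{\min}(P)\le C\,\|y(0)\|^2\,\eta^{2(m-1)}\max_i\alpha_i,
\end{align*}
where $\eta$ is the largest difference between corresponding ordered eigenvalues of $W$ and $\overline W$. If $\eta=0$, then $W$ is not cyclic.
\end{proposition}

\begin{proof}
For small $\delta$, each ratio $w_{ij}/w_{ji}$ on an edge is close to $1$. Since $\G$ is a tree, there is a positive diagonal $S$ with $\|S\|\|S^{-1}\|\le2$ such that $S^{-1}WS$ is symmetric. Thus, $W$ is diagonalizable with real eigenvalues, and it is not cyclic if $\eta=0$.

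Let $\mu$ be one of the $m$ eigenvalues of $W$ that correspond to the repeated eigenvalue, and let $f(z)=\chi_W(z)/(z-\mu)$. Because $f$ vanishes at the other $N-1$ eigenvalues,
\begin{align*}
\|f(W)\|\le2|f(\mu)|\le2(2\eta)^{m-1}(2\|W\|)^{N-m}.
\end{align*}
The coefficient vector $\phi\in\mathbb R^N$ of the monic polynomial $f$ satisfies $\|\phi\|\ge1$ and $A\phi=f(W)y(0)$. Setting $\xi_i=\phi$ for all $i$ in \eqref{eq:P} gives the bound.
\end{proof}

\section{Finding the Perturbation by a Local Rule}\label{sec:loca}

In this section, we show that, unlike the perturbation in \cite{YT15}, an isospectral one cannot in general be chosen locally. An {\em $r$-round rule} is a procedure in which every node knows the labeled graph, its own label and row of $\overline W$, and shared random data. The nodes exchange messages of unlimited size with their neighbors for $r$ synchronous rounds, and each then outputs its row of a matrix $W\in\Sp(\G)$. The rule {\em succeeds} if $W$ is cyclic and isospectral to $\overline W$. We allow $W$ to be complex and far from $\overline W$.

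Let $\G$ consist of three paths of $\ell$ nodes each, called legs, each joined at one end to a hub labeled $0$, so that $N=3\ell+1$. For $s\in\{0,1\}^3$, let $\overline W(s)$ be the adjacency matrix of $\G$ with $s_j$ added to the diagonal at the far end of leg $j$.

\begin{theorem}\label{thm:loca}
If $r<\ell=(N-1)/3$, then every $r$-round rule fails with probability at least $1/8$ on one of the eight inputs $\overline W(s)$.
\end{theorem}

\begin{proof}
Fix the random data, and suppose the output $W(s)$ is isospectral to $\overline W(s)$ for all eight inputs. It suffices to show that $W(0,0,0)$ is not cyclic.

Since $r<\ell$, the row of the hub does not depend on $s$, and the rows of leg $j$ depend only on $s_j$. Let $p_j$ be the characteristic polynomial of the block of $W(s)$ on leg $j$. Let $q_j$ be that of the same block without the neighbor of the hub, and let $c_j$ be the product of the two weights between that neighbor and the hub. The polynomials $p_j$ and $g_j=\frac13(z-w_{00})p_j-c_jq_j$ depend only on $s_j$, which we display as a superscript when needed. A Schur complement at the hub gives
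\begin{align*}
\chi_{W(s)}=g_1p_2p_3+p_1g_2p_3+p_1p_2g_3.
\end{align*}
Setting $s_1=0$ and indexing rows by $s_2$ and columns by $s_3$, we obtain
\begin{align}
\bigl[\chi_{W(0,s_2,s_3)}\bigr]=F_2\begin{bmatrix}g_1^{0}&p_1^{0}\\p_1^{0}&0\end{bmatrix}F_3^T,\qquad F_j=\begin{bmatrix}p_j^{0}&g_j^{0}\\p_j^{1}&g_j^{1}\end{bmatrix}.\label{eq:slic}
\end{align}
The same formula holds for $\overline W$, with barred quantities. Adding a node to the near end of a leg of $\overline W$ maps $(\bar p,\bar q)$ to $(z\bar p-\bar q,\bar p)$, a linear map of determinant $1$. Starting from $(z-s_j,1)$, we get $\bar p_j^{0}\bar q_j^{1}-\bar p_j^{1}\bar q_j^{0}=1$, and hence $\det\bar F_j=-1$. Taking determinants in \eqref{eq:slic} now yields
\begin{align*}
(p_1^{0})^2\det F_2\det F_3=(\bar p_1^{0})^2.
\end{align*}
Thus, $p_1^{0}$ divides $\bar p_1^{0}$. Both are monic of degree $\ell$, so they are equal, and the same holds for the other two legs.

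The three legs of $W=W(0,0,0)$ therefore share an eigenvalue $\lambda$. Their eigenvectors, extended by zero, span a three-dimensional space that $W-\lambda I$ maps into the span of $e_0$. Hence, $\lambda$ has geometric multiplicity at least two.
\end{proof}

\section{Examples}\label{sec:exam}

In this section, we give one closed-form perturbation for each scenario.

\subsection{Example for Scenario~\ref{sce:comp}}

Let $\overline W$ be the adjacency matrix of a star with hub $0$ and leaves $1,\ldots,n$, where $n\ge3$. Its characteristic polynomial is $z^{n-1}(z^2-n)$, and by Proposition~\ref{pro:tree} no nearby real isospectral matrix on the star is cyclic. For $0<a<\sqrt n$, let $d_1,\ldots,d_n$ be the roots of $z^n=a^n$, and set
\begin{align*}
w_{00}=0,\qquad w_{kk}=d_k,\qquad w_{k0}=1,\qquad w_{0k}=1-d_k^2/n.
\end{align*}
Partial fractions give $\sum_k1/(z-d_k)=nz^{n-1}/(z^n-a^n)$ and $\sum_kd_k^2/(z-d_k)=na^nz/(z^n-a^n)$. Therefore,
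\begin{align*}
\chi_W(z)=(z^n-a^n)\Bigl(z-\sum_k\frac{1-d_k^2/n}{z-d_k}\Bigr)=z^{n-1}(z^2-n).
\end{align*}
For each eigenvalue $\lambda$, right eigenvectors satisfy $x_k=x_0/(\lambda-d_k)$ and left eigenvectors satisfy $u_k=u_0w_{0k}/(\lambda-d_k)$. Hence, $W$ is strongly cyclic, with a single Jordan block of size $n-1$ at $0$, and $W\to\overline W$ as $a\to0$.

\subsection{Example for Scenario~\ref{sce:real}}

Small real perturbations can succeed when the graph has cycles. The second simulation in \cite{YT15} uses the adjacency matrix of the triangles $\{1,5,6\}$ and $\{2,3,4\}$ joined by the edge $\{1,2\}$. Its only repeated eigenvalue is $-1$, which is double. For real $a\ne0$, change just four weights, to
\begin{align*}
w_{15}=w_{32}=1+a,\qquad w_{16}=w_{42}=1-a.
\end{align*}
In the coordinates $(x_5-x_6,\;x_5+x_6,\;x_1,\;x_2,\;x_3+x_4,\;x_3-x_4)$, the new matrix is
\begin{align*}
\begin{bmatrix}-1&0&0&0&0&0\\0&1&2&0&0&0\\a&1&0&1&0&0\\0&0&1&0&1&0\\0&0&0&2&1&0\\0&0&0&2a&0&-1\end{bmatrix}.
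\end{align*}
It is block triangular with $a$ outside the diagonal blocks, so its spectrum does not depend on $a$. For an eigenvector at $-1$, rows $6,5,4,2,3$ successively force entries $4,5,3,2,1$ to vanish. The matrix is thus cyclic, and for almost every $y(0)$ the algorithm of \cite{YT15}, run on it in real arithmetic, converges to the exact spectrum of the graph.

\section{Conclusion}\label{sec:conc}

In this paper, we have shown that any matrix on a connected graph can be made cyclic, and even controllable from every node, by an arbitrarily small complex perturbation that respects the graph and leaves the spectrum unchanged. We have also shown that the isospectral matrices on such a graph form an irreducible variety, characterized the directed graphs on which cyclicity can always be attained in this way, and exhibited obstructions to small real perturbations and to local rules. We have not bounded the size of the diagonal correction or the conditioning of the resulting matrix $A$, nor given a way to find the correction without first knowing the characteristic polynomial. These questions remain open, as does a characterization of the real matrices for which a small real perturbation exists.

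\begin{thebibliography}{99}
\bibitem{YT15} M.~Yang and C.~Y. Tang, ``Distributed estimation of graph spectrum,'' arXiv:1503.08192, 2015.
\bibitem{Lin74} C.-T. Lin, ``Structural controllability,'' {\em IEEE Trans. Automat. Control}, vol.~19, pp. 201--208, 1974.
\bibitem{Menara17} T.~Menara, S.~Gu, D.~S. Bassett, and F.~Pasqualetti, ``On structural controllability of symmetric (brain) networks,'' arXiv:1706.05120, 2017.
\bibitem{Kostant63} B.~Kostant, ``Lie group representations on polynomial rings,'' {\em Amer. J. Math.}, vol.~85, pp. 327--404, 1963.
\bibitem{Fallat22} S.~M. Fallat, H.~T. Hall, J.~C.-H. Lin, and B.~L. Shader, ``The bifurcation lemma for strong properties in the inverse eigenvalue problem of a graph,'' {\em Linear Algebra Appl.}, vol. 648, pp. 70--87, 2022.
\bibitem{KO26} S.~Koljan\v{c}i\'c and P.~Oblak, ``Combinatorial aspects of the non-symmetric strong spectral property for graphs,'' arXiv:2604.21552, 2026.
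\bibitem{Friedland72} S.~Friedland, ``Matrices with prescribed off-diagonal elements,'' {\em Israel J. Math.}, vol.~11, pp. 184--189, 1972.
\bibitem{Friedland77} S.~Friedland, ``Inverse eigenvalue problems,'' {\em Linear Algebra Appl.}, vol.~17, pp. 15--51, 1977.
\bibitem{Sturmfels08} B.~Sturmfels, {\em Algorithms in Invariant Theory}, 2nd~ed. Springer, 2008.
\bibitem{CLO05} D.~Cox, J.~Little, and D.~O'Shea, {\em Using Algebraic Geometry}, 2nd~ed. Springer, 2005.
\bibitem{Drew00} J.~H. Drew, C.~R. Johnson, D.~D. Olesky, and P.~van~den Driessche, ``Spectrally arbitrary patterns,'' {\em Linear Algebra Appl.}, vol. 308, pp. 121--137, 2000.
\bibitem{MacG05} G.~MacGillivray, R.~M. Tifenbach, and P.~van~den Driessche, ``Spectrally arbitrary star sign patterns,'' {\em Linear Algebra Appl.}, vol. 400, pp. 99--119, 2005.
\bibitem{Monfared16} K.~Hassani Monfared, ``Existence of a not necessarily symmetric matrix with given distinct eigenvalues and graph,'' arXiv:1604.02195, 2016.
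\end{thebibliography}

\end{document}
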